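\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wake}{\mathsf{Wake}}
\newcommand{\View}{\mathsf{View}}
\newcommand{\CR}{\textsf{Contention Resolution}}
\newcommand{\GlobalClock}{\textsf{GlobalClock}}
\newcommand{\LocalClock}{\textsf{LocalClock}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\title{The Leading Constant of Memoryless\\ Contention Resolution with a Global Clock}
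\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \CR{}, an adversary wakes up $n$ identical parties, and each of them needs a shared resource to itself for one time slot. We study the setting where $n$ is unknown, the parties can read a global clock, and a party learns nothing except its own success. Cai, Chen, Du, Kopelowitz, Pettie, and Plosk gave a memoryless protocol for this setting with latency $n(\log\log n)^{1+o(1)}$, and conjectured that latency $O(n)$ is possible.

We show that the optimal latency of memoryless protocols is $n\ln\ln n$, with leading constant exactly $1$. The following hold for every fixed $\eps>0$.
\begin{description}
\item[Upper Bound.] There is a memoryless protocol, depending on $\eps$, whose latency for large $n$ is at most $(1+\eps)n\ln\ln n$ against an adaptive adversary. The bound holds in expectation and with probability $1-\exp(-n^{1-\eps})$.
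\item[Matching Lower Bound.] For every memoryless protocol and infinitely many $n$, an oblivious adversary can force latency $(1-\eps)n\ln\ln n$ with probability $1-\eps$.
\item[Protocols with Memory.] Every protocol, memoryless or not, has high-probability latency at least $(1/\ln 4-\eps)n\ln\ln n$ for infinitely many $n$. Memory therefore saves less than a factor of $1.39$ under this metric. We do not determine the exact constant for protocols with memory.
\end{description}
\end{abstract}

\section{Introduction}\label{sect:intro}

\CR{} models $n$ devices that compete for one communication channel or some other shared resource. In every time slot each party either \emph{grabs} the resource or stays idle. A party that grabs alone succeeds and leaves, while simultaneous grabs all fail. The \emph{latency} of a party is the time from its wake-up to its success. The achievable latency depends heavily on the model, and we adopt the model of Cai et al.~\cite{Cai26}.

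\begin{description}
\item[Feedback.] Protocols are \emph{acknowledgment-based}: a party is told when it succeeds, and is told nothing else.
\item[Symmetry.] The parties have private coins, no identifiers, and no knowledge of $n$.
\item[Wake-Ups.] An adversary chooses the wake-up times. It is adaptive in our upper bound and oblivious in our lower bounds.
\item[Clocks.] In the \LocalClock{} model a party knows only how long it has been awake. In the \GlobalClock{} model it also knows the index of the current slot.
\item[Memory.] A protocol is \emph{memoryless} if the probability of grabbing is a function of the clocks alone. All protocols and lower bounds of~\cite{Cai26} concern this class.
\end{description}

\paragraph{Known Bounds.}
Linear latency is achievable if all parties wake up together~\cite{Bender05}, or if they share a constant-factor estimate of $n$~\cite{DS17}. A global clock gives constant expected delay under Poisson arrivals of rate below $1/e$~\cite{GMPS00}. With adversarial wake-ups and unknown $n$, the best memoryless \LocalClock{} protocols have latency $\Theta(n\log n/\log\log n)$ in expectation and $\Theta(n\log^2 n/\log\log n)$ with high probability~\cite{DS17,DKS22,Cai26}.

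The main theorem of~\cite{Cai26} shows that a global clock removes most of this overhead. It gives a memoryless protocol whose latency, with high probability, is
\[
O\big(n\,\zeta(4\log\log n)\big),\qquad \zeta(x)=(2x)(2\log x)(2\log^{(2)}x)\cdots(2\log^{(\log^* x)}x).
\]
The same paper obtains $O(n\log\log N)$ when an upper bound $N$ on $n$ is known, and conjectures that $O(n)$ is achievable with no such knowledge. We know of no better published bound. More recently, Bender et al.~\cite{Bender26} studied a stronger adversary, which also decides who may act in each slot. With a global clock, shared randomness, and known $n$, they show that the optimal expected number of slots with an active party is $\Theta(n\log n)$.

\begin{question}\label{q:main}
What is the exact asymptotic latency of acknowledgment-based \CR{} in the \GlobalClock{} model?
\end{question}

\subsection{New Results}

We answer Question~\ref{q:main} for memoryless protocols. For arbitrary protocols we determine the high-probability latency up to a factor of $\ln 4$.

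\paragraph{The Upper Bound.}
Call a slot \emph{busy} if some party is active in it. No latency exceeds the total number of busy slots, so the next theorem bounds all latencies at once.

\begin{theorem}\label{thm:upper}
For every $\eps>0$ there is a memoryless acknowledgment-based \GlobalClock{} protocol with the following property. For all $n\ge n_0(\eps)$ and every adaptive adversary that wakes up at most $n$ parties, the number of busy slots is at most $(1+\eps)\,n\ln\ln n$, both in expectation and with probability at least $1-\exp(-n^{1-\eps})$.
\end{theorem}

\paragraph{The Lower Bounds.}
These hold even if the parties know $n$ up to a factor of $K$.

\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1/2)$, $K\ge K_0(\eps)$, and $N\ge1$. Let $\calD$ be an acknowledgment-based \GlobalClock{} protocol, which may depend on $N$ and $K$.
\begin{enumerate}
\item If $\calD$ is memoryless, then for some $n\in[N,KN]$ there is an oblivious schedule of $n$ parties under which a fixed party has latency more than $(1-2\eps)\,n\ln\ln K$ with probability at least $1-\eps$.
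\item If $\calD$ is arbitrary, the same holds with latency $(1-2\eps)\,n\ln\ln K/\ln 4$ and probability at least $\eps/3$.
\end{enumerate}
\end{theorem}

Write $L^{\exp}_{\calD}(n)$ and $L^{\mathrm{whp}}_{\calD}(n)$ for the expected and high-probability latency of $\calD$. Combining Theorem~\ref{thm:upper} with the case $K=N\to\infty$ of Theorem~\ref{thm:lower} gives the main result.

\begin{corollary}\label{cor:main}
Among acknowledgment-based \GlobalClock{} protocols,
\[
\inf_{\calD\text{ memoryless}}\ \limsup_{n\to\infty}\frac{L^{\exp}_{\calD}(n)}{n\ln\ln n}
\;=\;
\inf_{\calD\text{ memoryless}}\ \limsup_{n\to\infty}\frac{L^{\mathrm{whp}}_{\calD}(n)}{n\ln\ln n}\;=\;1 .
\]
If the second infimum is taken over all protocols, it lies in $[1/\ln 4,\,1]$.
\end{corollary}

In particular, Conjecture~1.3(1) of~\cite{Cai26} is false. Theorem~\ref{thm:lower} also shows that the assumption of De Marco and Stachowiak~\cite{DS17} cannot be relaxed. Even with a global clock, an estimate of $n$ gives linear latency only if it is accurate to a constant factor.

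\subsection{Organization}

Section~\ref{sect:overview} outlines the proofs, and Section~\ref{sect:model} fixes the model and notation. Sections~\ref{sect:upper} and~\ref{sect:lower} prove Theorems~\ref{thm:upper} and~\ref{thm:lower}. They are independent, and each has its own parameters. Section~\ref{sect:conclusion} lists open problems.

\section{Technical Overview}\label{sect:overview}

The \emph{contention} $\sigma$ of a slot is the sum of the grab probabilities of the active parties. If these are all small, the slot is a success with probability about $f(\sigma)=\sigma e^{-\sigma}$. In both bounds, the constant $1$ comes from the identity $\int_0^\infty f(\sigma)\,d\sigma/\sigma=1$.

\paragraph{The Protocol.}
Sweeping through a range of probabilities is an old technique~\cite{BGI92}. From~\cite{Cai26} we take the idea of rescaling the backoff probability $1/a$ of a party of age $a$ by a factor read from the reversed bits of the global time. We also take their division of time into heavy, normal, and light blocks.

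In our protocol the clock supplies an \emph{exponent} $y$, spread evenly over an interval slightly larger than $[0,1]$. A party grabs with probability $1/(a\ln^y a)$. Whatever the mix of ages, $\ln\sigma$ changes with $y$ at rate at most about $\ln\ln n$. So if $\sigma$ crosses $1$ as $y$ varies, the success rate is at least about $1/\ln\ln n$.

The difficulty lies in the light blocks, where $\sigma$ stays below $1$. Extending the sweep to $y=-1$ would double the leading constant. Instead we spend an $\eps$ fraction of the slots on a fixed list of increasingly aggressive backoff rules. A covering argument shows that when one rule has low contention, the next rule almost always has low contention too. At the end of the list, low contention means that the system is empty.

\paragraph{The Lower Bounds.}
A standard principle says that one slot can serve only a few scales of an unknown population size; see, e.g., \cite{ABLP91,Bender26}. Our adversary cannot vary its wake-up rate much, since that rate must stay just above the success rate. It varies the range of \emph{ages} that are present.

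The wake-up times form a random Cantor set, a level-dependent version of Mandelbrot's fractal percolation~\cite{Man74}, inside an interval of length $2^j$. A typical slot lies in a hole of some length $2^i$, and so it sees parties whose ages are roughly between $2^i$ and $2^j$. We arrange that the pair $(i,j)$ has weight about $1/(j-i)$, and that the contention is a \emph{superadditive} function of the interval $[i,j]$. Superadditivity holds exactly, with all departures taken into account.

The key step is a sharp inequality for superadditive functions, Lemma~\ref{lem:area}, which is similar in spirit to the area theorems of coding theory~\cite{AKB04}. It bounds the average success rate by $(1+o(1))/\ln\ln K$. Any slightly larger wake-up rate leaves survivors, and we show that they then remain for a long time.

\section{Models, Metrics, and Basic Facts}\label{sect:model}

\paragraph{Executions.}
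Slots are indexed by $\mathbb N$. A party $u$ with wake-up time $t_u$ and success time $t_u^{\mathrm{succ}}$ is \emph{active} in slot $t$ if $t_u<t\le t_u^{\mathrm{succ}}$. Its \emph{local time} is then $t-t_u$, and its latency is $t_u^{\mathrm{succ}}-t_u$. Let $A[t]$ be the set of active parties. The history $\calH_t$ records all wake-ups and grabs before slot $t$, so it determines $A[t]$. An adaptive adversary may use everything that has happened so far, but not future coin flips. An oblivious adversary fixes its schedule in advance.

\paragraph{Protocols.}
A party receives no information before it leaves. A protocol is therefore a distribution, for each wake-up time, over \emph{patterns} $X^{(u)}=(X^{(u)}_1,X^{(u)}_2,\ldots)$ of bits. Patterns are independent across parties, and an active party grabs in slot $t$ iff $X^{(u)}_{t-t_u}=1$. In a memoryless protocol the bits of a pattern are independent too, and $p(t,\tau)$ denotes the grab probability in slot $t$ of a party woken at time $\tau$.

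\paragraph{Latency.}
As in~\cite{Cai26}, $L^{\exp}_{\calD}(n)$ is the supremum of a party's expected latency over all adversaries with $n$ parties and all choices of the party. Similarly, $L^{\mathrm{whp}}_{\calD}(n)$ is the least bound that each party meets with probability at least $1-n^{-2}$ against each such adversary.

\paragraph{Contention.}
Given $\calH_t$, the active parties grab independently, with some probabilities $p_u$. Let $\sigma[t]=\sum_{u\in A[t]}p_u$, and let $h_u(t)=p_u\prod_{v\in A[t]\setminus\{u\}}(1-p_v)$ be the conditional probability that $u$ succeeds. We set $h_u(t)=0$ for inactive $u$. Since $1-p\le e^{-p}$, and $1-p\ge4^{-p}$ for $p\le1/2$,
\begin{equation}\label{eq:success}
h_u(t)\le p_ue^{-\sigma[t]+p_u},\qquad\text{and}\qquad h_u(t)\ge p_u4^{-\sigma[t]}\ \text{ if all }p_v\le\tfrac12 .
\end{equation}
Throughout, $f(\sigma)=\sigma e^{-\sigma}$.

\section{Upper Bound in the \GlobalClock{} Model}\label{sect:upper}

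Fix $\eps\le1/100$ such that $1/\eps$ is an integer. Asymptotic notation in this section refers to $n\to\infty$, with constants depending only on $\eps$.

If $t=\sum_i b_i2^i$ in binary, let $x(t)=\sum_i b_i2^{-i-1}\in[0,1)$. This is the van der Corput sequence~\cite{vdC35}. Two properties are immediate from the definition.
\begin{enumerate}
\item[(V1)] Among any $2^i$ consecutive slots, $x(t)$ visits every interval $[k2^{-i},(k+1)2^{-i})\subseteq[0,1)$.
\item[(V2)] For $t\in[k2^i,(k+1)2^i)$, the values $x(t)$ are exactly the points in $[0,1)$ of some translate of $2^{-i}\mathbb Z$.
\end{enumerate}

\subsection{The Algorithm}

Let $J=1/\eps+2$, and define the backoff rules
\[
w_1(a)=\frac{\ln^\eps a}{a},\qquad w_2(a)=\frac{\ln^2a}{a},\qquad w_j(a)=\frac{a^{(j-2)\eps}}{2a}\quad(3\le j\le J).
\]
Note that $w_J\equiv1/2$. Fix an integer $a_0\ge3$ such that $(\ln a_0)/a_0\le\eps^3/10$ and every $w_j$ is nonincreasing and at most $1/2$ on $[a_0,\infty)$. The \emph{age} of $u$ in slot $t$ is $a_u(t)=a_0+t-t_u$. Finally, let
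\[
y(t)=(1+6\eps)\,x(t)-4\eps\ \in\ [-4\eps,\,1+2\eps).
\]

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1} (for an active party of age $a$ in slot $t$).
\begin{itemize}
\item If $x(t)\in[(j-1)\eps/J,\ j\eps/J)$ for some $1\le j\le J$, the slot has \emph{type $j$}. Grab with probability $w_j(a)$.
\item Otherwise $x(t)\ge\eps$, and the slot is a \emph{main slot}. Grab with probability $1/(a\ln^{y(t)}a)$.
\end{itemize}}}
\end{center}

Every slot with $y(t)\ge-2\eps$ is a main slot, and in a main slot the grab probability is at most $(\ln a)/a$. An interval of length $\eps/J$ contains a dyadic interval of length at least $\eps/(4J)$. By (V1), any $m=4J/\eps$ consecutive slots therefore include a slot of each type.

\subsection{Exposure}

The \emph{exposure} of $u$ at time $t$ is $e_u(t)=\sum_{s<t}h_u(s)$. Let $\nu(z)$ be the number of parties that are ever active with exposure at least $z$, and let $\kappa=n^{1-2\eps}$. The next lemma is the only concentration bound that we need.

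\begin{lemma}\label{lem:exposure}
With probability at least $1-n^2e^{-\kappa}$, both of the following hold.
\begin{enumerate}
\item $\sum_t\sum_u h_u(t)\le(1+\eps+o(1))\,n$.
\item $\nu(z)\le 4n2^{-z/10}+16\kappa/(\eps z)$ for all $0<z\le n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each multiple $z$ of $5$ in $[0,n^2]$, apply Lemma~\ref{lem:tail} to the indicators of the events ``a party with $e_u(t)\ge z$ succeeds in slot $t$.'' At most $\nu(z)$ of these events occur. So with the stated probability, for all these $z$,
\begin{equation}\label{eq:comp}
\sum_t\ \sum_{u:\,e_u(t)\ge z}h_u(t)\le(1+\eps)\big(\nu(z)+\kappa/\eps\big).
\end{equation}
The case $z=0$ gives Part 1.

Exposure grows by at most $1$ per slot. Hence, for $z'>z$, each party counted by $\nu(z')$ contributes at least $z'-z-1$ to the left side of~\eqref{eq:comp}, and
\begin{equation}\label{eq:rec}
(z'-z-1)\,\nu(z')\le2\nu(z)+2\kappa/\eps .
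\end{equation}
Taking $z'=z+5$ gives $\nu(5i)\le n2^{-i}+\kappa/\eps$ for $5i\le n^2$, by induction. For $20\le z'\le n^2$, use~\eqref{eq:rec} again with $z=5\lfloor z'/10\rfloor$. Since $z'-z-1\ge z'/4$, this gives Part 2 at $z'$. Below $20$, Part 2 follows from $\nu\le n$.
\end{proof}

From now on we fix an execution that satisfies both conclusions of Lemma~\ref{lem:exposure}. Suppose, for a contradiction, that it has at least
\[
L=L(n)=\lceil(1+11\eps)\,n\ln\ln n\rceil
\]
busy slots, and let $\calT$ be the set of the first $L$ of them. Up to the last slot of $\calT$, every active party has age at most $a_0+L\le n^2$.

\subsection{Slots of Low Contention}

Set $w_{J+1}\equiv3$. For $1\le j\le J+1$, define
\[
\sigma_j[t]=\sum_{u\in A[t]}w_j(a_u(t)),\qquad Q_j=\{t\in\calT:\sigma_j[t]\le2\}.
\]
For $j\le J$, $\sigma_j[t]$ is the contention that slot $t$ would have if its type were $j$. All slots of $\calT$ are busy, so $Q_{J+1}=\emptyset$.

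\begin{lemma}\label{lem:low}
$|Q_1|\le\eps L+O(n)$.
\end{lemma}

\begin{proof}
Let $\delta=\eps/J$. Since $Q_{J+1}$ is empty, it suffices to show that $|Q_j\setminus Q_{j+1}|\le\delta L+O(n)$ for each $j\le J$.

Call $t\in Q_j$ \emph{calm} if nobody wakes up in $[t,t+m)$. At most $mn=O(n)$ slots of $Q_j$ are not calm. Call a calm slot $t$ \emph{shallow} if some interval $(t-\ell,t]\subseteq\calT$ with $\ell\ge1$ contains at most $\delta\ell$ calm slots, and \emph{deep} otherwise. We use the usual greedy covering argument. Select such an interval for the last shallow slot, then for the last shallow slot not yet covered, and so on. The selected intervals are disjoint subsets of $\calT$ that cover all shallow slots. Hence at most $\delta L$ slots are shallow.

Now let $t$ be deep, and let $u\in A[t]$ have local time $\ell$ and age $a=a_0+\ell$. The interval $(t_u,t]$ lies in $\calT$, so it contains at least $\delta\ell-m$ calm slots $s\le t-m$. For each of them, $[s,s+m)$ contains a slot $s'$ of type $j$. As $s$ is calm and $w_j$ is nonincreasing, $\sigma[s']=\sigma_j[s']\le\sigma_j[s]\le2$. By~\eqref{eq:success}, $h_u(s')\ge w_j(a)/16$. Each $s'$ arises from at most $m$ slots $s$, and so
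\[
e_u(t)\ \ge\ \Big(\frac{\delta\ell}{m}-1\Big)\frac{w_j(a)}{16}\ \ge\ c\,a\,w_j(a),\qquad c=\frac{\delta}{32m},
\]
provided that $a$ is at least some constant $a_1\ge a_0$.

A party has a given age in only one slot. Therefore, by Lemma~\ref{lem:exposure}(2),
\begin{align*}
\sum_{t\text{ deep}}\sigma_{j+1}[t]
&\le 3a_1n+\sum_{a=a_1}^{a_0+L}w_{j+1}(a)\,\nu\big(c\,a\,w_j(a)\big)\\
&\le O(n)+4n\sum_{a\ge a_1}w_{j+1}(a)\,2^{-c\,a\,w_j(a)/10}+O(\kappa)\sum_{a=a_1}^{a_0+L}\frac{w_{j+1}(a)}{a\,w_j(a)} .
\end{align*}
The infinite series converges. For $j=1$ it is $\sum_a a^{-1}(\ln^2a)\,2^{-c(\ln a)^\eps/10}$, which is comparable to $\int^\infty s^22^{-cs^\eps/10}\,ds$. For $j\ge2$ its terms decay faster than any power of $a$. In the last sum, $w_{j+1}(a)/w_j(a)=O(a^\eps)$ for every $j$, so that term is $O(\kappa L^\eps)=o(n)$.

The total is thus $O(n)$, and only $O(n)$ deep slots can have $\sigma_{j+1}[t]>2$.
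\end{proof}

\subsection{Heavy, Light, and Normal Blocks}

Let $\lambda=\ln\ln(n^2)$. Let $B$ be the power of two for which
\[
\Delta=(1+6\eps)\lambda/B\ \in\ (\eps/2,\eps],
\]
so that $B=\Theta(\ln\ln n)$. A \emph{block} is an interval $[kB,(k+1)B)$ that meets $\calT$. Consider a block with first slot $t_0$. A party is \emph{old} in this block if it is active at $t_0$ with age at least $B^2$. All other parties active during the block are \emph{young}; their ages stay below $2B^2$ in the block. Define
\[
F(y)=\sum_{u\text{ old}}\frac{1}{a_u(t_0)\ln^y a_u(t_0)} .
\]
The block is \emph{heavy} if $F(1+\eps)>1$, \emph{light} if $F(-\eps)<1$, and \emph{normal} otherwise.

\begin{lemma}\label{lem:heavylight}
Heavy and light blocks together contain at most $(\eps+o(1))L$ slots of $\calT$.
\end{lemma}

\begin{proof}
A party's ages at the starts of the blocks in which it is old are at least $B^2$ and are spaced $B$ apart. So the sum of $F(1+\eps)$ over all blocks is at most $\frac nB\int_3^\infty\frac{da}{a\ln^{1+\eps}a}=O(n/B)$. Heavy blocks thus contain $O(n)$ slots.

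In a slot $t\in\calT$ of a light block, the old parties contribute less than $1$ to $\sigma_1[t]$. Hence either $t\in Q_1$, or the young parties contribute more than $1$. The latter happens at most $n\sum_{a_0\le a<2B^2}w_1(a)=O(n\ln^2B)=o(L)$ times. Now apply Lemma~\ref{lem:low}.
\end{proof}

\begin{lemma}\label{lem:normal}
Normal blocks contain at most $\big(\frac{(1+2\eps)(1+6\eps)}{1-\eps}+o(1)\big)\,n\lambda$ slots.
\end{lemma}

\begin{proof}
In a normal block there is $y^*\in[-\eps,1+\eps]$ with $F(y^*)=1$. Put $s(t)=\lambda(y^*-y(t))$, and call a slot of the block \emph{critical} if $|s(t)|\le1/\eps$. For large $n$, the interval $|y-y^*|\le1/(\eps\lambda)$ lies inside $(-2\eps,1+2\eps)$. So critical slots are main slots. By (V2), their values $s(t)$ are exactly the points in $[-1/\eps,1/\eps]$ of a translate of $\Delta\mathbb Z$. In particular, a block has at most $5/\eps^2$ critical slots.

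\medskip\noindent\emph{Old parties.}
Let $\varphi(s)=f(e^s)$. This function increases up to $\varphi(0)=1/e$ and then decreases, and it is the derivative of $-\exp(-e^s)$. The derivative of $\ln F$ is a weighted average of the numbers $-\ln\ln a_u(t_0)\in[-\lambda,0]$. Thus $\ln F(y(t))$ lies between $0$ and $s(t)$. For critical $t$, this gives
\[
F(y(t))\le e^{1/\eps}\qquad\text{and}\qquad f\big(F(y(t))\big)\ge\varphi(s(t)).
\]
In a critical slot each old party grabs with probability at most $2(\ln B)/B^2$. Since $t_0$, at most $B$ old parties have left, and the ages of the others have grown by a factor of at most $1+1/B$. The contention of the old parties is therefore $F(y(t))\pm o(1)$. As their individual probabilities are $o(1)$, exactly one of them grabs with probability at least $\varphi(s(t))-o(1)$.

Now $\Delta\varphi(s)\ge\int_{s-\Delta}^s\varphi$ for $s<0$, and $\Delta\varphi(s)\ge\int_s^{s+\Delta}\varphi$ for $s\ge0$. Over the critical slots, these intervals cover all of $[-1/\eps,1/\eps]$ except one gap of length $\Delta$. Hence
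\[
\Delta\sum_{t\text{ critical}}\varphi(s(t))\ \ge\ \int_{-1/\eps}^{1/\eps}\varphi-\frac\Delta e\ \ge\ 1-2e^{-1/\eps}-\frac\eps e\ \ge\ 1-\eps .
\]

\noindent\emph{Young parties.}
In a critical slot, $\sum_u h_u(t)$ is at least the probability that exactly one old party grabs, minus the contention of the young parties. We bound the total subtracted over all normal blocks, one party at a time. In the first two blocks in which a party is active, its age is at least $a_0$. In the $(i+2)$th its age is at least $iB$, so it is young there only if $i<B$. Its total contribution is thus at most
\[
\frac5{\eps^2}\Big(\frac{2\ln a_0}{a_0}+\sum_{i=1}^{B}\frac{\ln(iB)}{iB}\Big)\le\eps+o(1).
\]

If there are $k$ normal blocks, these estimates and Lemma~\ref{lem:exposure}(1) give
\[
k\Big(\frac{1-\eps}{\Delta}-o(1)\Big)-(\eps+o(1))\,n\ \le\ (1+\eps+o(1))\,n .
\]
Since $B\Delta=(1+6\eps)\lambda$, the claimed bound on $kB$ follows.
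\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The blocks cover $\calT$, so Lemmas~\ref{lem:heavylight} and~\ref{lem:normal} give
\[
L\le\Big(\frac{(1+2\eps)(1+6\eps)}{(1-\eps)^2}+o(1)\Big)\,n\ln\ln n .
\]
For $\eps\le1/100$ the fraction is less than $1+11\eps$, a contradiction for large $n$. Hence, with probability at least $1-n^2\exp(-n^{1-2\eps})$, there are fewer than $L(n)$ busy slots.

An adversary with at most $n$ parties also has at most $n'$ parties for every $n'\ge n$. The expected number of busy slots is therefore at most
\[
L(n)+\sum_{n'\ge n}L(n'+1)\,(n')^2\exp\big(-(n')^{1-2\eps}\big)=L(n)+o(1).
\]
The theorem follows by running the algorithm with a parameter that is at most one twelfth of the $\eps$ in its statement.
\end{proof}

\section{Lower Bounds in the \GlobalClock{} Model}\label{sect:lower}

We compare executions on different sets of parties by drawing all patterns in advance. For a finite set $V$ of parties with fixed wake-up times and patterns, consider the execution in which exactly the parties of $V$ are woken. Let $A_V[t]$ be its active set in slot $t$, and let $G_V[t]\subseteq A_V[t]$ be the set of parties that grab.

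\begin{lemma}[Monotonicity]\label{lem:mono}
If $V\subseteq V'$, then $A_V[t]\subseteq A_{V'}[t]$ and $G_V[t]\subseteq G_{V'}[t]$ for all $t$.
\end{lemma}

\begin{proof}
The first inclusion implies the second, and we prove it by induction on $t$. Suppose that $u\in A_V[t]$ does not succeed in slot $t$ under $V$. Then either $u$ is idle, or another party belongs to $G_V[t]\subseteq G_{V'}[t]$. In both cases $u$ also fails under $V'$. Newly woken parties of $V$ join both active sets.
\end{proof}

\subsection{An Inequality for Superadditive Functions}

\begin{lemma}\label{lem:area}
Let $\sigma(i,j)\ge0$ be defined for all $i\le j$ in a set of $H$ consecutive integers. Suppose that $\sigma(i,k)\ge\sigma(i,j)+\sigma(j,k)$ whenever $i\le j\le k$. Then
\[
\sum_{i<j}\frac{f(\sigma(i,j))}{j-i+1}\le H .
\]
If $\sigma$ takes integer values, then also
\[
\sum_{i<j}\frac{\one\{\sigma(i,j)=1\}}{j-i+1}\le H\ln4 .
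\]
\end{lemma}

\begin{proof}
Assume that the integers are $0,\ldots,H-1$. For real $0\le x\le y<H$ put $\sigma(x,y)=\sigma(\lfloor x\rfloor,\lfloor y\rfloor)$, which is still superadditive. For a bounded continuous function $\psi$ and $\gamma>0$, define
\[
\Gamma_\ell[\psi]=\int_0^{H-\ell}\psi(\sigma(x,x+\ell))\,dx,\qquad
\Phi_\gamma[\psi]=\int_\gamma^\infty\Gamma_\ell[\psi]\,\frac{d\ell}{\ell},
\]
where $\Gamma_\ell=0$ for $\ell\ge H$. Both are finite and linear in $\psi$.

Let $\psi:[0,\infty)\to[0,2]$ be convex and nonincreasing. For $v\in(0,1)$ write $\psi_v(s)=v\,\psi(s/v)$. Convexity gives $\psi(s+s')\le\psi_v(s)+\psi_{1-v}(s')$, so by superadditivity
\[
\psi(\sigma(x,x+\ell))\le\psi_v(\sigma(x,x+v\ell))+\psi_{1-v}(\sigma(x+v\ell,x+\ell)).
\]
Integrating over $x$ and using $\psi\ge0$, we get $\Gamma_\ell[\psi]\le\Gamma_{v\ell}[\psi_v]+\Gamma_{(1-v)\ell}[\psi_{1-v}]$. Hence
\[
\Phi_\gamma[\psi]\le\Phi_{v\gamma}[\psi_v]+\Phi_{(1-v)\gamma}[\psi_{1-v}] .
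\]
Since $\psi_v\le2v$, we have $\Phi_{v\gamma}[\psi_v]\le\Phi_\gamma[\psi_v]+2vH\ln(1/v)$, and likewise for $1-v$. Therefore
\begin{equation}\label{eq:area}
\Phi_\gamma[\psi-\psi_v-\psi_{1-v}]\ \le\ 2H\Big(v\ln\frac1v+(1-v)\ln\frac1{1-v}\Big).
\end{equation}

For the first claim take $\psi(s)=(2+s)e^{-s}$, for which $\psi'(s)=-(1+s)e^{-s}$ and $\psi''(s)=se^{-s}$. Then
\[
\psi_v(s)=(2v+s)e^{-s/v}=\frac{\partial}{\partial v}\big(v^2e^{-s/v}\big),\qquad\text{so}\qquad\int_0^1\psi_v(s)\,dv=e^{-s}.
\]
Average~\eqref{eq:area} over $v\in(0,1)$. Since $\psi(s)-2e^{-s}=f(s)$ and $\int_0^1v\ln(1/v)\,dv=1/4$, we obtain $\Phi_\gamma[f]\le H$.

For the second claim take $\psi(s)=\max\{2-s,0\}$ and $v=1/2$. On nonnegative integers, $\psi(s)-\psi(2s)=\one\{s=1\}$. The right side of~\eqref{eq:area} is $H\ln4$.

In both cases let $\gamma\to0$. The limit is the integral over $x<y$, with weight $1/(y-x)$, of a nonnegative function. On the square $[i,i+1)\times[j,j+1)$ this weight is at least $1/(j-i+1)$.
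\end{proof}

\subsection{The Adversary}

We prove the two parts of Theorem~\ref{thm:lower} together. Let $C=1$ for Part 1 and $C=\ln4$ for Part 2. Asymptotic notation now refers to $K\to\infty$ with $\eps$ fixed, and is uniform in $N$ and in the protocol.

\paragraph{Parameters.}
Let $H=\lfloor\log_2K\rfloor$ and $\lambda=\ln H\sim\ln\ln K$. Define
\[
W=\lfloor H/\lambda\rfloor,\quad M=\lceil\lambda^3\rceil,\quad g=\lceil8\log_2\lambda\rceil,\quad
\ell_0=\lambda^{12},\quad\ell_1=W/\lambda,\quad r=\frac1{\ln(\ell_1/\ell_0)}\sim\frac1\lambda .
\]
For integers $d\ge0$ let
\[
P(d)=r\int_{\ell_0}^{\ell_1}\frac{dx}{x+d}.
\]
Then $P(0)=1$, and $\beta=P(W)$ satisfies $\beta\sim r\ell_1/W\sim\lambda^{-2}$. For $1\le d\le W$ put
\[
\eta(d)=1-\frac{P(d)}{P(d-1)},\qquad\pi(d)=P(d-1)-P(d),
\]
and put $\eta(d)=0$ for $d>W$. By Cauchy--Schwarz, $P(d)^2\le P(d-1)P(d+1)$, so \emph{$\eta$ is nonincreasing}. Also
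\begin{equation}\label{eq:pi}
\pi(d)\le r\int_{\ell_0}^\infty\frac{dx}{(x+d-1)^2}\le\min\Big\{\frac r{d+1},\frac r{\ell_0}\Big\},\qquad\eta(1)=\pi(1)\le\frac r{\ell_0}.
\end{equation}
Finally, let $j_0=\lfloor\log_2N\rfloor+1$, $T=2^{j_0+H}$, and $\calJ=\{j_0+W,\ldots,j_0+H-g-1\}$. Note that $|\calJ|\sim H$.

\paragraph{The Schedule.}
To every time $\tau$ we attach a \emph{batch} of $\Lambda=\lceil(1+\eps)Cr/\beta\rceil=\Theta(\lambda)$ potential parties with wake-up time $\tau$, each with its own pattern. A \emph{cell of level $i$} is an interval $[k2^i,(k+1)2^i)$, and $I_i(t)$ denotes the one that contains $t$. Every cell receives an independent uniform \emph{label} in $[0,1]$.

A cell of level $i<j$ is \emph{$j$-deleted} if its label is less than $\eta(j-i)$. A time is \emph{$j$-kept} if it lies in no $j$-deleted cell. For a set $S$ of times, $\Wake_j(S)$ is the union of the batches of the $j$-kept times in $S$. For $j\in\calJ$, each time is $j$-kept with probability $\beta$, so the mean wake-up rate is
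\[
\rho=\Lambda\beta=(1+\eps+o(1))\,Cr .
\]

The adversary picks $j\in\calJ$ uniformly, and then picks a level-$j$ cell $I\subseteq[0,T)$ uniformly. Let $I^+$ be the union of $I$ and the next $M-1$ cells of level $j$. The adversary wakes up $\Wake_j(I^+)$. We will fix all of these random choices at the end.

\begin{lemma}\label{lem:budget}
Let $Y=|\Wake_j(I)|$, and let $\calE$ be the event that $|\Wake_j(I^+)|\le(1+\eps/2)\rho M2^j$. Given $j$ and $I$, we have $\Pr[\calE]=1-o(1)$ and $\E[Y\one_{\neg\calE}]=o(\rho2^j)$.
\end{lemma}

\begin{proof}
If two times of $I$ share exactly $d$ cells of level below $j$, then both are $j$-kept with probability at most $\beta^2(1-\eta(1))^{-d}$. For two independent uniform times, $\Pr[d\ge k]\le2^{-k}$. As $\eta(1)=o(1)$, it follows that $\E[Y^2]=O((\rho2^j)^2)$. Now $|\Wake_j(I^+)|$ is a sum of $M$ independent copies of $Y$, so Chebyshev's inequality gives $\Pr[\neg\calE]=O(1/M)$. The last claim follows by Cauchy--Schwarz.
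\end{proof}

\begin{definition}[Hole Levels and Views]
For $j\in\calJ$, the \emph{hole level} $i_j(t)$ is the largest $i<j$ such that $I_i(t)$ is $j$-deleted. It is $0$ if there is no such $i$.

For any $0\le i\le j$, the \emph{view} $\View_t(i,j)$ is the union of the batches of all times $\tau\in I_j(t)\setminus I_i(t)$ with the following property: no cell that contains $\tau$ but not $t$ is $j$-deleted. We write $G_t(i,j)$ for $G_{\View_t(i,j)}[t]$.
\end{definition}

Only cells of level at least $j-W\ge j_0\ge1$ can be $j$-deleted. Thus $i_j(t)=0$ with probability $\beta$, and $i_j(t)=i$ with probability $\pi(j-i)$ for $j-W\le i<j$.

\begin{lemma}\label{lem:views}
Fix a slot $t$, and disregard the batch of time $t$, which is not yet active.
\begin{enumerate}
\item For $i\le j\le k$, the sets $\View_t(i,j)$ and $\View_t(j,k)$ are disjoint subsets of $\View_t(i,k)$.
\item The hole levels of $t$ are independent of the collection of all views from $t$ and all patterns.
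\item If $i=i_j(t)$, then $\Wake_j(I_j(t))=\View_t(i,j)$.
\item If $i=i_j(t)$, and no cell inside $I_{j+g}(t)$ with level in $[j,j+g)$ is $(j+g)$-deleted, then $\Wake_j(I_{j+g}(t))\subseteq\View_t(i,j+g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\eta$ is nonincreasing, a cell of level below $j$ that is not $j$-deleted is not $k$-deleted for any $k\ge j$.

\emph{Part 1.} If $\tau\in I_j(t)$, every cell that contains $\tau$ but not $t$ has level below $j$. Hence $\View_t(i,j)\subseteq\View_t(i,k)$. The other assertions are immediate.

\emph{Part 2.} Hole levels depend only on the labels of cells that contain $t$. Views depend only on the other labels.

\emph{Part 3.} No time of $I_i(t)\setminus\{t\}$ is $j$-kept. For $\tau\in I_j(t)\setminus I_i(t)$, every cell that contains both $\tau$ and $t$ has level above $i$, so it is not $j$-deleted. Thus $\tau$ is $j$-kept iff its batch is in the view.

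\emph{Part 4.} A $j$-kept time $\tau\ne t$ of $I_{j+g}(t)$ lies outside $I_i(t)$. No cell containing $\tau$ is $(j+g)$-deleted. This holds below level $j$ by the opening remark, and from level $j$ on by assumption.
\end{proof}

\subsection{Counting Successes}

In this subsection, expectations are over $j$, $I$, the labels, and the patterns. Let $U$ be the set of \emph{survivors}, the parties of $\Wake_j(I)$ that do not succeed during $I$.

\begin{lemma}\label{lem:survivors}
$\E\big[2^{-j}|U|\big]\ge(\eps-o(1))\,Cr$.
\end{lemma}

\begin{proof}
Let $b=\lceil\sqrt\Lambda\rceil$. For Part 1 of the theorem, call a success \emph{regular} if at least $b$ members of the successful party's batch are active in that slot. For Part 2, call every success regular. A batch has fewer than $b=o(\Lambda)$ irregular successes.

Fix $t$. Let $q_t(i,j)$ be the probability of a regular success in slot $t$ of the execution on $\View_t(i,j)$. We claim that
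\begin{equation}\label{eq:claim}
\sum_{j_0\le i<j<j_0+H}\frac{q_t(i,j)}{j-i+1}\le(C+o(1))\,H .
\end{equation}
By Lemmas~\ref{lem:mono} and~\ref{lem:views}(1), $|G_t(i,j)|$ is superadditive for every choice of labels and patterns. The second inequality of Lemma~\ref{lem:area} therefore gives~\eqref{eq:claim} with $C=\ln4$.

For a memoryless protocol, condition on the labels and on all pattern bits for slots before $t$. Let $\sigma(i,j)$ be the sum of $p(t,t_u)$ over the parties active in slot $t$ of the execution on $\View_t(i,j)$. It is superadditive by the same two lemmas. A party whose batch has at least $b$ active members has $p(t,t_u)\le\sigma(i,j)/b$. Put $\theta=1-1/b$. By~\eqref{eq:success}, a regular success has conditional probability at most
\[
\sigma(i,j)\,e^{-\theta\sigma(i,j)}=f(\theta\sigma(i,j))/\theta .
\]
Applying the first inequality of Lemma~\ref{lem:area} to $\theta\sigma$ gives~\eqref{eq:claim} with $C=1$.

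Let $S$ be the number of regular successes during $I$. Parties woken after $I$ do not affect it. So $\E[2^{-j}S]$ is the average, over $t\in[0,T)$ and $j\in\calJ$, of the probability of a regular success in slot $t$ of the execution on $\Wake_j(I_j(t))$. By Lemma~\ref{lem:views}(2,3), \eqref{eq:pi}, and~\eqref{eq:claim}, for each $t$ the average over $j$ is at most
\[
\beta+\frac1{|\calJ|}\sum_{j\in\calJ}\ \sum_{i=j-W}^{j-1}\pi(j-i)\,q_t(i,j)\ \le\ \beta+\frac{r(C+o(1))H}{|\calJ|}=(C+o(1))\,r .
\]
Therefore $\E[2^{-j}|U|]\ge(1-o(1))\rho-(C+o(1))r=(\eps-o(1))Cr$.
\end{proof}

Next we show that the later cells block the survivors. Let $Z$ be the set of slots $t\in I^+\setminus I$ in which nobody grabs in the execution on $\Wake_j(I_j(t))$ alone. Let $R$ be the number of slots of $Z$ in which somebody does grab in the full execution on $\Wake_j(I^+)$. By Lemma~\ref{lem:mono}, a survivor can succeed during $I^+$ only in a slot of $Z$. Hence \emph{at most $R$ survivors succeed during $I^+$}.

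\begin{lemma}\label{lem:blocked}
$\E[2^{-j}R]=o(r)$.
\end{lemma}

\begin{proof}
With probability at least $1-M2^{-g}$, the interval $I^+$ lies inside one cell of level $j+g$, and hence inside $[0,T)$. Since $R\le M2^j$, the other case contributes at most $M^22^{-g}$.

Suppose that $I^+$ lies inside one such cell, and that $t$ is counted by $R$. By Lemmas~\ref{lem:mono} and~\ref{lem:views}(3,4), one of the following holds.
\begin{enumerate}
\item[(a)] Some cell inside $I_{j+g}(t)$ with level in $[j,j+g)$ is $(j+g)$-deleted.
\item[(b)] $G_t(i,j)=\emptyset\ne G_t(i,j+g)$, where $i=i_j(t)$.
\end{enumerate}
For fixed $t$ and $j$, event (a) has probability at most $2^{g+1}\eta(1)\le2^{g+1}r/\ell_0$.

Turning to (b), fix $t$, $i$, the labels, and the patterns. The sets $G_t(i,j)$ grow with $j$, so at most $g$ values of $j$ satisfy $G_t(i,j)=\emptyset\ne G_t(i,j+g)$. The possible hole levels are $0$ and at most $H$ positive values. By~\eqref{eq:pi}, each positive value has probability at most $r/\ell_0$ for every $j$. By Lemma~\ref{lem:views}(2), the probabilities of (b), summed over $j\in\calJ$, total at most $g(1+Hr/\ell_0)$.

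For each $j$, a slot lies in $I^+$ for at most $M$ choices of $I$, and each choice has probability $2^j/T$. Consequently
\[
\E[2^{-j}R]\le M^22^{-g}+M\Big(\frac{2^{g+1}r}{\ell_0}+\frac{g\,(1+Hr/\ell_0)}{|\calJ|}\Big)=O(\lambda^{-2})=o(r).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Once $j$ is fixed, we take $n=\lceil(1+\eps)\rho M2^j\rceil$. Since $\rho\to0$ and $\rho M\to\infty$,
\[
N\le2^j\le n\le2^{j+g}\le KN .
\]
If a schedule uses fewer than $n$ parties, we wake up the rest after $I^+$. A party that wakes up in $I$ and does not succeed during $I^+$ has latency more than
\begin{equation}\label{eq:latency}
(M-1)2^j=\frac{(1-o(1))\,n}{(1+\eps)^2\,Cr}\ \ge\ \frac{1-2\eps}{C}\,n\ln\ln K .
\end{equation}
It remains to find a fixed schedule with such a party.

\begin{proof}[Proof of Part 2]
Let $Y'$ be the number of survivors that do not succeed during $I^+$. Then $|U|-R\le Y'\le Y$. Lemmas~\ref{lem:budget}, \ref{lem:survivors}, and~\ref{lem:blocked} give
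\[
\E\Big[2^{-j}\Big(Y'-\frac\eps3Y\Big)\one_{\calE}\Big]\ \ge\ (\eps-o(1))\,Cr-\frac\eps3\rho\ >\ 0 .
\]
So we can fix $j$, $I$, and the labels such that $\calE$ holds and $\E[Y']>\eps Y/3$, where the expectation is now over the patterns only. This is an oblivious schedule of at most $n$ parties. One of the $Y$ parties woken in $I$ fails throughout $I^+$ with probability more than $\eps/3$, and~\eqref{eq:latency} applies to it.
\end{proof}

For memoryless protocols we raise the probability to $1-o(1)$. The idea is to replace the first cell by many copies of a typical survivor.

\begin{proof}[Proof of Part 1]
Let $m=\Lambda2^j$, so that $|U|\le m$. For $\tau\in I$ define
\[
\phi(\tau)=\min\Big\{1,\ \sum_{t\in Z}\min\{1/m,\ p(t,\tau)\}\Big\}.
\]
Let $\sigma_U[t]$ be the contention of the survivors that are still active in slot $t$ of the full execution. At most $R$ survivors succeed during $I^+$, and the others are active in every slot of $Z$. Hence
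\[
\sum_{u\in U}\phi(t_u)\le R+\sum_{t\in Z}\min\{1,\sigma_U[t]\}.
\]
Fix $j$, $I$, and $t\in I^+\setminus I$. Condition on the labels, the patterns of all parties woken after $I$, and the pattern bits of the remaining parties for slots before $t$. This determines $Z$ and $\sigma_U[t]$. Some survivor then grabs in slot $t$ with probability at least $1-e^{-\sigma_U[t]}\ge\frac12\min\{1,\sigma_U[t]\}$. If this happens and $t\in Z$, then $t$ is counted by $R$. It follows that
\begin{equation}\label{eq:phi}
\E\Big[2^{-j}\sum_{u\in U}\phi(t_u)\Big]\le3\,\E[2^{-j}R]=o(r).
\end{equation}

Given $j$ and $I$, the sets $U$ and $Z$ are independent, because they depend on the labels and patterns of different level-$j$ cells. So in~\eqref{eq:phi} we may replace the function $\phi$ by $\bar\phi(\tau)=\E[\phi(\tau)\mid j,I]$. Comparing with Lemma~\ref{lem:survivors}, we find $j$, $I$, and $\tau\in I$ with $\bar\phi(\tau)=o(1)$. Fix them.

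Consider a new schedule, which wakes up $m$ fresh parties at time $\tau$, together with $\Wake_j(I^+\setminus I)$. At most $2^j=m/\Lambda$ fresh parties succeed during $I$. By Lemma~\ref{lem:mono}, a fresh party can succeed during $I^+\setminus I$ only in a slot of $Z$. Given $Z$, the probability that some fresh party grabs in slot $t$ is at most $\min\{1,m\,p(t,\tau)\}$. So, given $Z$, the expected number of fresh parties that succeed during $I^+\setminus I$ is at most $m\phi(\tau)$. By symmetry, a fixed fresh party succeeds during $I^+$ with probability at most $1/\Lambda+\bar\phi(\tau)=o(1)$.

Since $\Pr[\calE]=1-o(1)$, we can fix the labels such that $\calE$ holds and this probability is still $o(1)$. Finally, $m=\rho2^j/\beta=o(\rho M2^j)$, so the schedule has at most $n$ parties. Now apply~\eqref{eq:latency} with $C=1$.
\end{proof}

\subsection{Beyond Memoryless Protocols}

The constant $1$ extends to many protocols with memory. Call a grab \emph{$\delta$-predictable} if its probability, given the earlier bits of the party's pattern, exceeds $\delta$. Call a protocol \emph{diffuse} if the following holds for every $\delta>0$: the probability that a pattern has a $\delta$-predictable grab after local time $a$ tends to $0$ as $a\to\infty$, uniformly in the wake-up time. For example, windowed binary exponential backoff is diffuse, since its $\delta$-predictable grabs lie in the last $1/\delta$ slots of a window.

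\begin{proposition}\label{prop:diffuse}
Every diffuse protocol $\calD$ has $\limsup_{n\to\infty}L^{\mathrm{whp}}_{\calD}(n)/(n\ln\ln n)\ge1$.
\end{proposition}

\begin{proof}
Take $N=K$ and $C=e^\eps$, and allow the $o(1)$ terms to depend on $\calD$. Only the proof of Lemma~\ref{lem:survivors} changes. Call a success regular if its grab is not $\eps$-predictable. A batch has at most $b$ successes up to local time $b$. In expectation, $o(\Lambda)$ of its members have a later $\eps$-predictable grab. So irregular successes are again negligible.

In the definition of $\sigma(i,j)$, use each party's grab probability given its own earlier bits. This number is the same in all executions, so $\sigma$ is still superadditive. By~\eqref{eq:success}, a regular success has conditional probability at most $e^\eps f(\sigma(i,j))$, which gives~\eqref{eq:claim}. The proof of Part 2 now yields latency $(1-2\eps)e^{-\eps}n\ln\ln K$ with probability at least $\eps/3$. Let $K\to\infty$ and then $\eps\to0$.
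\end{proof}

\section{Conclusion and Open Problems}\label{sect:conclusion}

With a global clock, the optimal latency of memoryless acknowledgment-based protocols is $n\ln\ln n$ to first order. One protocol comes within a factor of $1+\eps$ of this bound under both metrics. In the \LocalClock{} model, by contrast, no memoryless protocol is optimal under both~\cite{Cai26}.

For arbitrary protocols we have shown only that the high-probability constant lies in $[1/\ln4,1]$. By Proposition~\ref{prop:diffuse}, a protocol with a constant below $1$ would have to keep making grabs that can be predicted from its own past. We do not know whether this helps, or whether memory lowers the constant for expected latency. It is also open whether a single protocol, independent of $\eps$, attains latency $(1+o(1))\,n\ln\ln n$.

\begin{thebibliography}{99}

\bibitem{ABLP91} N.~Alon, A.~Bar-Noy, N.~Linial, and D.~Peleg. A lower bound for radio broadcast. \emph{J. Comput. Syst. Sci.}, 43(2), 1991.

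\bibitem{AKB04} A.~Ashikhmin, G.~Kramer, and S.~ten Brink. Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Trans. Inf. Theory}, 50(11), 2004.

\bibitem{BGI92} R.~Bar-Yehuda, O.~Goldreich, and A.~Itai. On the time-complexity of broadcast in multi-hop radio networks: an exponential gap between determinism and randomization. \emph{J. Comput. Syst. Sci.}, 45(1), 1992.

\bibitem{Bender05} M.~A. Bender, M.~Farach-Colton, S.~He, B.~C. Kuszmaul, and C.~E. Leiserson. Adversarial contention resolution for simple channels. In \emph{SPAA}, 2005.

\bibitem{Bender26} M.~A. Bender, M.~Farach-Colton, A.~Krapivin, P.~Kundu, J.~Kuszmaul, M.~Kuszmaul, W.~Kuszmaul, and J.~Liang. Contention resolution against an adversarial scheduler. arXiv:2611.09747, 2026.

\bibitem{Cai26} Z.~Cai, K.~Chen, S.~Du, T.~Kopelowitz, S.~Pettie, and B.~Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070, 2026.

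\bibitem{vdC35} J.~G. van der Corput. Verteilungsfunktionen I. \emph{Proc. Akad. Wet. Amsterdam}, 38, 1935.

\bibitem{DKS22} G.~De Marco, D.~R. Kowalski, and G.~Stachowiak. Time and energy efficient contention resolution in asynchronous shared channels. arXiv:2209.14140, 2022.

\bibitem{DS17} G.~De Marco and G.~Stachowiak. Asynchronous shared channel. In \emph{PODC}, 2017.

\bibitem{GMPS00} L.~A. Goldberg, P.~D. MacKenzie, M.~Paterson, and A.~Srinivasan. Contention resolution with constant expected delay. \emph{J. ACM}, 47(6), 2000.

\bibitem{Man74} B.~B. Mandelbrot. Intermittent turbulence in self-similar cascades: divergence of high moments and dimension of the carrier. \emph{J. Fluid Mech.}, 62(2), 1974.

\bibitem{Ville39} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\end{thebibliography}

\appendix

\section{A Tail Bound}

Ville's inequality~\cite{Ville39} states that a nonnegative supermartingale with initial value $1$ ever reaches $e^\kappa$ with probability at most $e^{-\kappa}$. The following consequence is standard.

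\begin{lemma}\label{lem:tail}
Let $Y_t\in\{0,1\}$ be determined by $\calH_{t+1}$, and let $\mu_t=\E[Y_t\mid\calH_t]$. For all $\eps,\kappa>0$, with probability at least $1-e^{-\kappa}$,
\[
\sum_t\mu_t\le(1+\eps)\Big(\sum_tY_t+\kappa/\eps\Big).
\]
\end{lemma}

\begin{proof}
We have $\E[e^{-\eps Y_t}\mid\calH_t]\le\exp(-(1-e^{-\eps})\mu_t)$. Hence $\exp\big(\sum_{s<t}((1-e^{-\eps})\mu_s-\eps Y_s)\big)$ is a supermartingale with initial value $1$. Apply Ville's inequality, and use $1-e^{-\eps}\ge\eps/(1+\eps)$.
\end{proof}

\end{document}
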